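# The Limits of Temporal Weighting for Individual Loadings of a Weak Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally weighted principal component analysis (PCA) removes the leading bias of ordinary PCA when the lagged sample autocovariances of the noise have mean zero. We show that this suffices for the loading space but not for the loading of a given series. We consider a Gaussian one-factor model with $N\lesssim T$, a serially correlated factor, well-conditioned covariances, and loadings of norm $\asymp\lambda$, where $\lambda^4T/N$ exceeds a large constant. For a row of the loading projector of norm at most $N^{-1/2}$, the minimax error is of order
$$\frac{1+\lambda}{\lambda^2\sqrt T}+\min\Big\{\frac{N}{\lambda^4T},\frac1{\sqrt N}\Big\}.$$
Weighted PCA attains this rate after truncation. No procedure can remove the second term, even when the noise covariance is close to the identity and is a sum of five Kronecker products. For $N\asymp T$ and $\lambda^2=N^\alpha$, the parametric rate is therefore attainable exactly when $\alpha\ge1/3$. If the covariance is a single unknown Kronecker product, weighted PCA can still incur the second term, but an explicit correction of the weight removes it.

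## 1 Introduction

A basic question in factor analysis is whether a particular series loads on a factor, and by how much. Consider a panel of $N$ series over $T$ periods,
$$X=lf^\top+E,\tag{1}$$
with loadings $l\in\mathbb R^N$, factor $f\in\mathbb R^T$ and noise $E\in\mathbb R^{N\times T}$. Write $u=l/\|l\|$. The first series is described, free of sign and scale, by the first row $u_1u$ of the projector $uu^\top$.

Lyu and Yuan (2025) estimate $u$ by the leading eigenvector $\hat u$ of $XQX^\top$, where $Q$ is a temporal weight. They call this weighted PCA (WPCA). A good weight retains the factor and makes $\mathbb E[EQE^\top]$ vanish.

**Example 1.1 (Autoregressive Factor).** Let $f$ be a stationary AR(1) sequence with unit variance and coefficient $\phi\in(0,1)$. Let $Q$ equal $1/2$ on its first sub- and super-diagonals and zero elsewhere. Then $\mathbb Ef^\top Qf=(T-1)\phi$. Also $\mathbb E[EQE^\top]=0$ whenever the lag-one autocovariances of the noise sum to zero over time.

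Theorem 1 of Lyu and Yuan controls the whole loading space under any bounded noise covariance with $\mathbb E[EQE^\top]=0$. Their entrywise bound and central limit theorem (Theorems 4 and 7) need more: a separable covariance $\Sigma_{\rm C}\otimes\Sigma_{\rm T}$, and control of the $\ell_1$ norms of $\Sigma_{\rm C}^{\pm1/2}$. In return, a polylogarithmic factor strength suffices for inference when $N\asymp T$. Can this be achieved, by WPCA or by any other method, under the weaker conditions of their Theorem 1?

We show that it cannot. Once the leading bias is removed, a second-order bias $N/(\lambda^4T)$ remains, where $\lambda\asymp\|l\|$. In general this bias cannot be told apart from a true loading. Under separability it can be estimated and removed, with no $\ell_1$ condition.

Earlier work on weak factors mostly concerns specific estimators. Take $N\asymp T$ and $\lambda^2=N^\alpha$. Onatski (2012) shows that PCA is inconsistent at $\alpha=0$, and Bai and Ng (2023) obtain asymptotic normality for $\alpha>1/2$. For incoherent loadings, Choi and Yuan (2024) reach $\alpha>0$ under independence and $\alpha>1/3$ under weak dependence. Fan, Yan and Zheng (2024) allow logarithmic strength for temporally independent noise. Estimators based on autocovariances go back to Lam, Yao and Bathia (2011). Zhu (2019) gives minimax bounds for an entry of the low-rank component, and Liu, Wang and Wang (2026) identify a deterministic eigenvector bias under heterogeneous noise variances. We know of no earlier lower bound for a bias that survives exact temporal debiasing.

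The paper makes three contributions.

- *Lower bound.* No procedure avoids the term $\min\{N/(\lambda^4T),N^{-1/2}\}$, even if every lagged sample autocovariance matrix of the noise has mean exactly zero.
- *Optimality of WPCA.* A matching entrywise bound holds without separability or $\ell_1$ conditions.
- *Separable noise.* A closed-form correction of $Q$ attains the parametric rate with $\Sigma_{\rm C}$ and $\Sigma_{\rm T}$ both unknown and dense. An example shows that plain WPCA does not.

Section 2 treats general noise. Section 3 treats separable noise and returns to Example 1.1. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $e_i$ for a coordinate vector. The operator $\mathsf{vec}$ stacks rows. For an $NT\times NT$ matrix $\Sigma$, the $T\times T$ block belonging to series $i$ and $j$ is $\Sigma_{ij}$. Total variation distance is denoted by TV. Constants in $\lesssim$ and $\asymp$ never depend on $N$, $T$ or $\lambda$.

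## 2 Weighted PCA and Entrywise Estimation

Throughout, $f\sim\mathcal N(0,\Gamma)$ and $\mathsf{vec}(E)\sim\mathcal N(0,\Sigma)$ are independent, $\lambda/2\le\|l\|\le2\lambda$, and $K>1$ is fixed.

**Assumption 1.** We have $2\le N\le KT$ and $K^{-1}I\preceq\Gamma\preceq KI$. The weight $Q$ is a symmetric Toeplitz matrix with zero diagonal, $\|Q\|\le1$ and $\mathsf{Tr}(Q\Gamma)\ge T/K$.

**Assumption 2.** We have $K^{-1}I\preceq\Sigma\preceq KI$, and
$$\sum_{t=1}^{T-k}\mathbb E\big[E_{\cdot,t}E_{\cdot,t+k}^\top\big]=0\qquad\text{for }k=1,\dots,T-1.$$

Assumption 2 is the favourable case for temporal weighting, since it gives $\mathbb E[EQE^\top]=0$ for every Toeplitz weight with zero diagonal. Define
$$\rho_1:=\frac{1+\lambda}{\lambda^2\sqrt T},\qquad \rho_2:=\frac N{\lambda^4T},\qquad \rho_*:=\rho_1+\big(\rho_2\wedge N^{-1/2}\big).$$
We work under the signal condition
$$T\ge C_0,\qquad\lambda^4T\ge C_0N.\tag{2}$$
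The subspace error bound of Lyu and Yuan is $\sqrt N\rho_1=\rho_2^{1/2}+(N/T)^{1/4}\rho_2^{1/4}$. Thus (2) asks that this bound be small, and it allows $\lambda\to0$.

### 2.1 Error Bounds for a Single Loading

**Theorem 1.** Suppose that Assumption 1 holds, $\|\Sigma\|\le K$ and $\mathbb E[EQE^\top]=0$.

(i) For each $\eta\in(0,1)$ there are $C_0,C$, depending only on $K$ and $\eta$, such that under (2), with probability at least $1-\eta$,
$$\|\hat u_1\hat u-u_1u\|\le C\big(\rho_1+\rho_2+|u_1|\sqrt N\rho_1\big).$$

(ii) Suppose also that $\Sigma\succeq K^{-1}I$ and $u_1=0$, and that $T$, $\lambda$ and $\lambda^3\sqrt T/N$ all diverge. With the sign convention $\hat u^\top u\ge0$,
$$\frac{\|l\|\,(f^\top Qf)\,\hat u_1}{(f^\top Q\Sigma_{11}Qf)^{1/2}}\overset d\to\mathcal N(0,1).$$

The term $\rho_1$ is the parametric rate. The term $\rho_2$ comes from the square of $EQE^\top$, which has nonzero mean even though $EQE^\top$ is centered.

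### 2.2 Minimax Lower Bounds

Let $\mathcal P$ be the set of pairs $(l,\Sigma)$ such that $\lambda/2\le\|l\|\le2\lambda$, $|u_1|\le N^{-1/2}$ and Assumption 2 holds. The bound on $u_1$ is the usual incoherence condition, imposed only on the series of interest. Our main result concerns the row-zero hypothesis discussed in Remark 1 of Lyu and Yuan.

**Theorem 2.** Suppose that Assumption 1 holds, and fix $\epsilon\in(0,1-1/K]$. There are $c,C_0>0$, depending only on $K$ and $\epsilon$, such that under (2) every test $\varphi$ satisfies
$$\sup_{(l,\Sigma)\in\mathcal P:\ u_1=0}\mathbb P(\varphi=1)\ +\sup_{(l,\Sigma)\in\mathcal P:\ |u_1|\ge c\rho_*}\mathbb P(\varphi=0)\ \ge\ 0.9.$$
The test may depend on $\Gamma$ and $\lambda$. The bound remains true if $\mathcal P$ is restricted to pairs for which $\|\Sigma-I\|\le\epsilon$, $\Sigma$ is a sum of at most five Kronecker products, and $\|u\|_\infty\le4\sqrt{\log N/N}$.

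The idea is simplest for $\lambda\gtrsim1$. The other series determine the factor path only up to an error, and the data are equally likely when this error is reversed in sign. We let the first series contain a multiple of the error. The error is correlated with the true factor, so the sign of the multiple changes the loading. It leaves the law of the data almost unchanged. The main work is to realize this with Gaussian noise that is independent of $f$ and obeys Assumption 2 exactly.

Comparing two mixtures to show that a second-order bias is unavoidable is a familiar strategy in semiparametric theory (Robins et al., 2009). Here the comparison uses a reflection about a leading eigenvector.

## 3 Separable Noise: Bias Correction

### 3.1 A Corrected Weight

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $XQX^\top$, and let $R:=(\mu_1I-XQX^\top)^+$ be the Moore–Penrose inverse. Define
$$\hat c:=\frac{\mathsf{Tr}(RXQX^\top)}{\mathsf{Tr}(RXX^\top)},\qquad \tilde u:=\frac{X(Q-\hat cI)X^\top\hat u}{\|X(Q-\hat cI)X^\top\hat u\|}.\tag{3}$$
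This is one power step from $\hat u$, using a weight whose diagonal has been shifted. The numerator of $\hat c$ equals $\sum_{j\ge2}\mu_j/(\mu_1-\mu_j)$, and no tuning parameter is needed.

**Theorem 3.** Suppose that Assumption 1 holds, $\Sigma=\Sigma_{\rm C}\otimes\Sigma_{\rm T}$, $K^{-1}I\preceq\Sigma\preceq KI$ and $\mathsf{Tr}(\Sigma_{\rm T}Q)=0$. For $\eta,\gamma\in(0,1)$ there are $C_0,C$, depending only on $K,\eta,\gamma$, such that under (2) the following hold with probability at least $1-\eta$.

(i) $\|\tilde u_1\tilde u-u_1u\|\le C\rho_1\big(1+\sqrt N|u_1|\big)$.

(ii) If $N\ge C_0$, $u_1=0$ and $|e_1^\top\Sigma_{\rm C}u|\ge\gamma\|\Sigma_{\rm C}\|$, then $|\hat u_1|\ge\rho_2/C-C\rho_1$.

The shift $\hat c$ cancels a divergence in Stein's identity, much as in orthogonal approximate message passing (Ma and Ping, 2017). A related insensitivity to the covariance appears in Zhang et al. (2023), where the optimal preprocessing for a spectral estimator depends on the design covariance only through its trace.

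For a class $\mathcal C$, let $\mathcal R(\mathcal C)$ be the infimum of all $\rho$ such that some estimator $\hat p$ has $\sup_{\mathcal C}\mathbb P(\|\hat p-u_1u\|>\rho)\le1/4$. Let $\mathcal P_{\rm sep}$ consist of the pairs in $\mathcal P$ with separable $\Sigma$.

**Corollary 1.** Under Assumption 1 and (2), with $C_0=C_0(K)$ large enough,
$$\mathcal R(\mathcal P)\asymp\rho_1+\big(\rho_2\wedge N^{-1/2}\big),\qquad\mathcal R(\mathcal P_{\rm sep})\asymp\rho_1.$$
The first rate is attained by projecting $\hat u_1\hat u$ onto the ball of radius $N^{-1/2}$. The second is attained by $\tilde u_1\tilde u$.

### 3.2 Examples

Take the factor and weight of Example 1.1, which satisfy Assumption 1 for $K$ large enough.

**Proportional panels.** Let $N\asymp T$ and $\lambda^2=N^\alpha$. Corollary 1 gives the following minimax rates.

| Strength | General noise, $\mathcal P$ | Separable noise, $\mathcal P_{\rm sep}$ |
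|---|---|---|
| $0<\alpha\le1/4$ | $N^{-1/2}$ | $N^{-(1+\alpha)/2}$ |
| $1/4<\alpha<1/3$ | $N^{-2\alpha}$ | $N^{-(1+\alpha)/2}$ |
| $1/3\le\alpha\le1$ | $N^{-(1+\alpha)/2}$ | $N^{-(1+\alpha)/2}$ |

The loading space is estimated consistently in every row. Yet for $\alpha\le1/4$, no estimator of $u_1u$ has a better rate over $\mathcal P$ than the zero vector.

**Vanishing factors.** Let $\lambda\le1$. WPCA is consistent for the loading space when $\lambda^4T\gg N$. Over $\mathcal P$, a row error of $o(N^{-1/2})$ is attainable exactly when $\lambda^4T\gg N^{3/2}$, and the parametric rate exactly when $\lambda^4T\gtrsim N^2$. Both additional thresholds disappear over $\mathcal P_{\rm sep}$.

**Dense cross-sectional correlation.** Let $u=(0,1,\dots,1)^\top/\sqrt{N-1}$, $\Sigma_{\rm T}=I$ and $\Sigma_{\rm C}=I+(e_1u^\top+ue_1^\top)/2$. For $N\asymp T$ and $0<\alpha<1/3$, Theorems 1 and 3(ii) show that $|\hat u_1|$ has order $N^{-2\alpha}\gg\rho_1$. Hence the $\ell_1$ norms in the entrywise theory of Lyu and Yuan cannot simply be replaced by spectral norms. The estimator has to change as well, and (3) is enough.

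**Remark 1 (Scope).** The results concern one Gaussian factor and one prespecified series. The subspace bound implies that most rows of WPCA have error $O(\rho_1)$, but Theorem 2 shows that a given row need not be among them. The least favourable noise is nonstationary, with many small correlations that are not absolutely summable. We therefore make no claim that the exponent $1/3$ is necessary under the weak dependence conditions of Choi and Yuan (2024).

## References

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*. arXiv:2109.03773.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

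Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.

Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675, version of October 2026.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

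Zhang, Y., Ji, H. C., Venkataramanan, R. and Mondelli, M. (2023). Spectral estimators for structured generalized linear models via approximate message passing. arXiv:2308.14507.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

---

# Supplementary Material

## A Summary

Section B gives four lemmas. Section C proves Theorems 1 and 2, and Section D proves Theorem 3 and Corollary 1. We use three standard facts.

- **(G1)** If $S\succeq cI$, then ${\rm TV}(\mathcal N(x,S),\mathcal N(x',S'))\lesssim\|x-x'\|+\|S-S'\|_{\rm F}$. This follows from Pinsker's inequality.
- **(G2)** If $\xi$ is Gaussian with covariance $S$, then ${\rm Var}\,h(\xi)\le\|S\|\,\mathbb E\|\nabla h(\xi)\|^2$. This is the Gaussian Poincaré inequality.
- **(G3)** Let $E$ be a centered Gaussian $N\times T$ matrix whose covariance has bounded spectral norm, with $N\lesssim T$, and let $\|A\|\le1$. In every fixed $L^p$, $\|E\|\lesssim\sqrt T$ and $\|EAE^\top-\mathbb EEAE^\top\|\lesssim\sqrt{NT}$. These follow from Gaussian tails and the Hanson–Wright inequality on a net of the sphere (Vershynin, 2018, Section 4.4 and Theorem 6.2.1).

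## B Useful Lemmas and Additional Notation

Let $\mathcal T$ be the orthogonal projection of $\mathbb R^{T\times T}$ onto the Toeplitz matrices with zero diagonal. This space has dimension $2T-2$. The lag conditions in Assumption 2 say that $\mathcal T(\Sigma_{ij})=0$ for all $i,j$. Write $\mathcal T_B(D):=\mathcal T(BDB^\top)$.

**Lemma 1.** Let $D$ be a random matrix with $\mathbb E\langle A,D\rangle^2\le\sigma^2\|A\|_{\rm F}^2$ for all $A$, and let $B$ be fixed with $\|B\|\lesssim1$. Then $\mathbb E\|\mathcal T_B(D)\|_{\rm F}^2\lesssim T\sigma^2$. If $D$ is symmetric, traceless and invariant in law under orthogonal conjugation, one may take $\sigma^2\lesssim\mathbb E\|D\|_{\rm F}^2/T^2$.

*Proof.* For the first claim, sum over an orthonormal basis of the range of $\mathcal T$. For the second, the orthogonal group acts irreducibly on the traceless symmetric matrices. The second-moment operator of $D$ is therefore scalar on that space, which has dimension $T(T+1)/2-1$. ∎

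**Lemma 2 (Repair).** Let $\Sigma^\circ$ be symmetric, and put $d(\Sigma^\circ)^2:=\sum_{i,j}\|\mathcal T(\Sigma^\circ_{ij})\|_{\rm F}^2$. Suppose that $\|\Sigma^\circ-I\|+d(\Sigma^\circ)\le\epsilon\le1-1/K$. Define $\Sigma$ by $\Sigma_{ij}:=\Sigma^\circ_{ij}-\mathcal T(\Sigma_{ij}^\circ)$. Then $\Sigma$ satisfies Assumption 2, $\|\Sigma-I\|\le\epsilon$, and
$${\rm TV}\big(\mathcal N(0,ll^\top\otimes\Gamma+\Sigma),\ \mathcal N(0,ll^\top\otimes\Gamma+\Sigma^\circ)\big)\lesssim d(\Sigma^\circ).$$

*Proof.* The map $\mathcal T$ commutes with transposition, so $\Sigma$ is symmetric. Also $\|\Sigma-\Sigma^\circ\|_{\rm F}=d(\Sigma^\circ)$. Now apply (G1). ∎

**Lemma 3 (Reflection).** Let $M=tww^\top+G$, where $t>0$, $\|w\|=1$ and $G$ is symmetric. Let $(\mu,v)$ be a top eigenpair of $M$, and put $J=2vv^\top-I$ and $\zeta=(I-ww^\top)Gw$. Then $JMJ=M$, and
$$\|w-Jw\|\le\frac{4\|G\|}t,\qquad\|G-JGJ\|_{\rm F}\le8\|G\|,\qquad\mu\ge t+w^\top Gw+\frac{\|\zeta\|^2}{6t}\mathbf 1\{\|G\|\le t\}.$$

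*Proof.* The matrix $J$ is orthogonal and commutes with $M$. We have $\|w-Jw\|=2\|(I-ww^\top)v\|$ and $\mu(I-ww^\top)v=(I-ww^\top)Gv$, with $\mu\ge t-\|G\|$. This gives the first bound if $\|G\|\le t/2$, and otherwise that bound is trivial. The second follows from $G-JGJ=t(Jww^\top J-ww^\top)$.

Always $\mu\ge w^\top Mw$. If $\|G\|\le t$, then $M_0:=M-(w^\top Mw)I$ has norm at most $3t$. The vector $x=w+\zeta/(3t)$ then satisfies $x^\top M_0x\ge\|\zeta\|^2/(3t)$ and $\|x\|^2\le2$, which gives the third bound. ∎

Let $V$ be an independent copy of $E$. For a map $\Phi:\mathbb R^{N\times T}\to\mathbb R^{N\times T}$, let $\dot\Phi$ be its derivative at $E$ in the direction $V$, and put ${\rm div}\,\Phi:=\mathbb E_V\langle V,\dot\Phi\rangle$.

**Lemma 4 (Local Stein inequality).** Let $\mathcal G$ be a bounded open set, and let $\mathcal G^+$ be its closed unit neighbourhood in Frobenius norm. Suppose that $\Phi$ is smooth near $\mathcal G^+$ and that $\|\Phi\|_{\rm F}^2+\mathbb E_V\|\dot\Phi\|_{\rm F}^2\le\sigma^2$ on $\mathcal G^+$. If $\|\Sigma\|\le K$, then
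$$\mathbb E\big[(\langle E,\Phi\rangle-{\rm div}\,\Phi)^2\,\mathbf 1\{E\in\mathcal G\}\big]\lesssim\sigma^2.$$

*Proof.* For standard Gaussian $\xi$ and a Lipschitz vector field $h$,
$$\mathbb E\big(\xi^\top h(\xi)-\mathsf{Tr}\nabla h(\xi)\big)^2\le\mathbb E\|h\|^2+\mathbb E\|\nabla h\|_{\rm F}^2$$
(Stein, 1981; Bellec and Zhang, 2021). Write $\mathsf{vec}(E)=\Sigma^{1/2}\xi$ and take $h=\Sigma^{1/2}\mathsf{vec}(\chi\Phi)$, where $\chi=(1-{\rm dist}(E,\mathcal G))_+$. The cutoff $\chi$ is 1-Lipschitz, equals one on $\mathcal G$ and vanishes outside $\mathcal G^+$. ∎

## C Proofs in Section 2

### C.1 Proof of Theorem 1

We may take $\lambda=\|l\|$. Constants may depend on $\eta$, and $C_0$ is chosen last. With probability $1-O(1/T)$, we have $\|f\|^2\le2KT$ and $f^\top Qf\ge T/(2K)$. Condition on such an $f$, and put
$$\theta=\lambda^2f^\top Qf\asymp\lambda^2T,\qquad b=EQf,\qquad W=EQE^\top,\qquad P=I-uu^\top.$$
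Then
$$XQX^\top=\theta uu^\top+\lambda(ub^\top+bu^\top)+W.\tag{4}$$
By (G3) and Gaussian moments, $\|W\|+\|b\|\lesssim\sqrt{NT}$ in every fixed $L^p$. Outside an event of probability $\eta/4$, the perturbation in (4) therefore has norm $O(\theta\sqrt N\rho_1)\le\theta/4$. By the Weyl and Davis–Kahan inequalities,
$$|\mu_1/\theta-1|+\|\hat u\hat u^\top-uu^\top\|\lesssim\sqrt N\rho_1.\tag{5}$$

Let $z=P\hat u/(u^\top\hat u)$, so that $\|z\|\le1$. The eigenvector equation gives $\mu_1z=\lambda Pb+PW(u+z)$. Substitute this identity into itself. For a fixed unit vector $a\perp u$,
$$a^\top z=\frac{\lambda a^\top b+a^\top Wu}{\mu_1}+\frac{\lambda\,a^\top WPb}{\mu_1^2}+\frac{a^\top WPW(u+z)}{\mu_1^2}.\tag{6}$$

The variables $a^\top b$ and $a^\top Wu$ are centered with variance $O(T)$. So the first term is $O_p(\rho_1)$. The third term is at most $2\|W\|^2/\mu_1^2\lesssim\rho_2$.

The polynomial $a^\top WPb$ is odd in $E$, hence centered. Its gradient has norm at most $2\|E\|\|b\|+\|W\|\|f\|$. By (G2), its variance is $O(NT^2)$. So the second term is $O_p\big(\sqrt{\rho_2}/(\lambda\sqrt T)\big)$.

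By Chebyshev's inequality, $|a^\top\hat u|\lesssim\rho_1+\rho_2$ with the required probability. Part (i) now follows from (5) and
$$\hat u_1\hat u-u_1u=(\hat u^\top Pe_1)\,\hat u+u_1(\hat u\hat u^\top-uu^\top)u.\tag{7}$$

For (ii), take $a=e_1$. Given $f$, the variable $e_1^\top b$ is Gaussian with variance $f^\top Q\Sigma_{11}Qf$. This variance is of order $T$, because $\|Qf\|\ge f^\top Qf/\|f\|$. Every term of (6) other than $\lambda e_1^\top b/\mu_1$ is $o_p(1/(\lambda\sqrt T))$. The right side of (5) tends to zero, so Slutsky's theorem completes the proof. ∎

### C.2 Proof of Theorem 2

It suffices to treat the two terms of $\rho_*$ separately. For each, we construct priors on the null and the alternative whose mixtures are within TV distance $0.1$. Recall that $\mathsf{vec}(X)\sim\mathcal N(0,ll^\top\otimes\Gamma+\Sigma)$.

**The parametric term.** Take $\Sigma=I$ and $\|l\|=\lambda$. Compare $u^0=(0,1,\dots,1)^\top/\sqrt{N-1}$ with $u^1=\sqrt{1-x^2}\,u^0+xe_1$. In the eigenbasis of $\Gamma$, with eigenvalues $\gamma_t$, the columns of $X$ are independent $\mathcal N(0,I+\lambda^2\gamma_tuu^\top)$ vectors. The Kullback–Leibler divergence is
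$$\frac{x^2}2\sum_t\frac{\lambda^4\gamma_t^2}{1+\lambda^2\gamma_t}\lesssim\frac{x^2}{\rho_1^2}.$$
Take $x=c\rho_1$ with $c$ small. By (2), $x\le N^{-1/2}$.

**Plan for the second term.** Since $\rho_2\le\sqrt N\rho_1$, we may assume that $N$, and hence $T$, exceeds a large constant. Put $n=N-1$. Index the hypotheses by $\sigma\in\{-1,+1\}$ and set
$$l_1=\frac{1+\sigma}2\,\delta,\qquad\delta:=\kappa^2\lambda\big(\rho_2\wedge N^{-1/2}\big),\tag{8}$$
where $\kappa$ is a small constant. Write $\ell=(l_2,\dots,l_N)^\top$.

We build auxiliary laws $\mathbb Q_\sigma$ for $X$ that are mixtures of Gaussians $\mathcal N(0,ll^\top\otimes\Gamma+\Sigma^\circ)$. Each will have two properties.

- **(A)** Outside a set of mixing probability $O(\kappa+1/N)$, we have $0.9\lambda\le\|\ell\|\le1.1\lambda$, $\|\ell\|_\infty/\|\ell\|\le4\sqrt{\log N/N}$, $\|\Sigma^\circ-I\|\le\epsilon/2+O(\sqrt\kappa)$ and $d(\Sigma^\circ)\lesssim\sqrt\kappa$.
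- **(B)** ${\rm TV}(\mathbb Q_+,\mathbb Q_-)\lesssim\sqrt\kappa+1/N$.

Given these, repair each good $\Sigma^\circ$ by Lemma 2. Replace each bad parameter by $\Sigma=I$ and a constant vector $\ell$ of norm $\lambda$. This gives priors on $\mathcal P$ with $u_1=0$ and $u_1\ge\delta/(2\lambda)$ respectively. Their mixtures are within $O(\sqrt\kappa+1/N)$, which proves the theorem.

In both constructions $\ell/\|\ell\|$ is uniform on the sphere, so the sup-norm condition in (A) fails with probability $O(1/N)$. For $j,k\ge2$, the blocks will have the form
$$\Sigma^\circ_{jk}=\mathbf 1\{j=k\}S_1+l_jl_kS_2,\qquad\Sigma^\circ_{1j}=l_jS_3,\qquad\Sigma^\circ_{11}=S_4.$$
Such a matrix is a sum of five Kronecker products, and the repair preserves this form.

#### Case I: $\lambda\ge\lambda_0$, for any fixed $\lambda_0>0$

Constants may depend on $\lambda_0$, but not on $\kappa$.

**Construction.** Put
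$$B=\Big(\Gamma+\frac{\epsilon}{8\lambda^2}I\Big)^{1/2},\qquad\tau^2=\frac{\lambda^2}n,\qquad\vartheta=\tau^2T.$$
Then $\|B\|\lesssim1$, and $\vartheta\ge1$ by (2). Independently draw $\ell\sim\mathcal N(0,\tau^2I_n)$, $g\sim\mathcal N(0,I_T)$, and a $T\times T$ matrix $G$ from the Gaussian orthogonal ensemble with off-diagonal variance $\kappa^2/T$. In every fixed $L^p$, $\|G\|\lesssim\kappa$.

With $w=g/\|g\|$, define
$$\psi(t)=\lambda_{\max}(tww^\top+G)-t,\qquad m=\mathbb E\psi(\vartheta).$$
In the notation of Lemma 3, $\mathbb E\|\zeta\|^2=\kappa^2(1-1/T)$. The event $\|G\|>\vartheta$ contributes at most $\mathbb E\|G\|^4\lesssim\kappa^4$ to this mean. Hence $m\gtrsim\kappa^2/\vartheta\asymp\kappa^2\lambda^2\rho_2$, and (8) gives
$$a:=\frac\delta{2m}\lesssim\frac1\lambda\lesssim1.$$
Also $\delta\le\kappa^2N/(\lambda^3T)\lesssim\kappa^2$.

Call $G$ good if $\|G\|$, $\|\mathcal T_B(G)\|_{\rm F}$ and $\|\mathcal T_B(G^2-\mathbb EG^2)\|_{\rm F}$ are all at most $\sqrt\kappa$. By (G2), both $\langle A,G\rangle$ and $\langle A,G^2\rangle$ have variance $O(\kappa^2\|A\|_{\rm F}^2/T)$. Lemma 1 and Markov's inequality show that $G$ is good with probability $1-O(\kappa)$.

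Under $\mathbb Q_\sigma$, the rows of $X$, written as columns, are
$$X_1=B\Big[\frac\delta2I+\sigma a(mI-G)\Big]g+Z_1,\qquad X_j=l_jBg+Z_j\quad(j\ge2).$$
Given $(\ell,g,G)$, the $Z_j$ are independent centered Gaussian vectors with
$${\rm Cov}(Z_1)=I-a^2B(\mathbb EG^2)B,\qquad{\rm Cov}(Z_j)=I+BGB-\mathcal T_B(G)\quad(j\ge2).$$
If $G$ is bad, use ${\rm Cov}(Z_j)=I$ for $j\ge2$. For small $\kappa$, all these matrices dominate $I/2$.

**Verification of (A).** The bracket in $X_1$ equals $l_1I-\sigma aG$. Given $\ell$ and a good $G$, the matrix $X$ is therefore centered Gaussian with
$$\Sigma^\circ=I+\frac{\epsilon}{8\lambda^2}\,ll^\top\otimes I+\Xi,$$
where, for $j,k\ge2$,
$$\Xi_{jk}=\mathbf 1\{j=k\}\big(BGB-\mathcal T_B(G)\big),\qquad\Xi_{1j}=-\sigma al_jBGB,$$
$$\Xi_{11}=-2\sigma al_1BGB+a^2B(G^2-\mathbb EG^2)B.$$
The bounds on $\|\ell\|$ hold with probability $1-O(1/N)$. They give $a\|l\|\lesssim1$, so $\|\Xi\|\lesssim\sqrt\kappa$. The map $\mathcal T$ annihilates multiples of $I$ and the blocks $\Xi_{jk}$. The remaining blocks give $d(\Sigma^\circ)\lesssim(a\|l\|+a^2)\sqrt\kappa\lesssim\sqrt\kappa$.

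**Verification of (B).** Let $M=\tau^2gg^\top+G$, with top eigenpair $(\mu,v)$ and reflection $J=2vv^\top-I$. The conditional density of $g$ given $M$ is proportional to
$$\exp\Big(-\frac{\|g\|^2}2-\frac{T}{4\kappa^2}\|M-\tau^2gg^\top\|_{\rm F}^2\Big).$$
It depends on $g$ only through $\|g\|$ and $g^\top Mg$, and $J$ preserves both. Hence
$$(g',G'):=(Jg,JGJ)$$
has the same law as $(g,G)$ and yields the same $M$. Use $(g,G)$ under $\mathbb Q_+$ and $(g',G')$ under $\mathbb Q_-$.

Condition on $(g,G)$ with $G$ good, and integrate out $\ell$. The rows $X_2,\dots,X_N$ are then independent of $X_1$ and i.i.d. $\mathcal N(0,I+BMB-\mathcal T_B(G))$. By convexity of TV and (G1),
$${\rm TV}(\mathbb Q_+,\mathbb Q_-)\lesssim\kappa+\mathbb E\Big[\sqrt N\|\mathcal T_B(G-G')\|_{\rm F}+\delta\|g-g'\|+a\|(mI-G)g+(mI-G')g'\|\Big].$$
We bound the three terms in turn.

The matrix $G-G'$ is traceless and has a conjugation-invariant law. By Lemma 3, its Frobenius norm is at most $8\|G\|$. Lemma 1 bounds the mean of the first term by $O(\kappa\sqrt{N/T})=O(\kappa)$.

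Lemma 3 also gives $\|g-g'\|\le4\|G\|/(\tau^2\|g\|)$. Since $\delta\le\lambda/\sqrt N$, the second term has mean $O\big(\kappa\sqrt{N/(\lambda^2T)}\big)=O(\kappa)$.

For the third term, note that $v^\top Gg=(\mu-\tau^2\|g\|^2)\,v^\top g$. Therefore
$$(mI-G)g+(mI-G')g'=(I+J)(mI-G)g=2\big(m-\psi(\tau^2\|g\|^2)\big)(v^\top g)\,v.\tag{9}$$
The law of $\psi(\vartheta)$ given $w$ does not depend on $w$, so (G2) gives $\mathbb E(\psi(\vartheta)-m)^2\le2\kappa^2/T$. For almost every $t$, we have $\psi'(t)=(v_t^\top w)^2-1$, where $v_t$ is the top eigenvector of $tww^\top+G$. Lemma 3 gives $|\psi'(t)|\le4\|G\|^2/t^2$. Thus
$$\big|\psi(\tau^2\|g\|^2)-\psi(\vartheta)\big|\le\frac{4\|G\|^2}\vartheta\Big|\frac T{\|g\|^2}-1\Big|,$$
which is $O(\kappa^2/\sqrt T)$ in $L^2$. By Cauchy–Schwarz, (9) has expected norm $O(\kappa)$. This proves (B).

#### Case II: $\lambda^2\le\kappa$

Here $\kappa$ depends only on $K$ and $\epsilon$. Once it is fixed, Case I is applied with $\lambda_0=\sqrt\kappa$ and its own value of $\kappa$. In this case we reflect the loading vector instead of the factor path.

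**Construction.** Let $T_1=\lceil T/2\rceil$, $T_2=T-T_1$, $\pi=T_2/T$ and $P={\rm diag}(0_{T_1},I_{T_2})$. Apply Lemma 1 to $O(P-\pi I)O^\top$ with $O$ Haar distributed. It shows that some fixed orthogonal $O$ makes $B:=\Gamma^{1/2}O$ satisfy
$$BB^\top=\Gamma,\qquad\|\mathcal T_B(P-\pi I)\|_{\rm F}\lesssim1.\tag{10}$$

Put $\vartheta=\lambda^2/\kappa\le1$. Draw $w$ uniformly from the unit sphere of $\mathbb R^n$, with coordinates indexed by $2,\dots,N$, and set $\ell=\lambda w$. Given $w$, draw three independent matrices:

- $A\in\mathbb R^{n\times T_1}$, with i.i.d. $\mathcal N(0,I+\vartheta ww^\top)$ columns;
- $H\in\mathbb R^{T_1\times T_2}$, with i.i.d. $\mathcal N(0,1/T_1)$ entries;
- $U\in\mathbb R^{n\times T_2}$, with i.i.d. $\mathcal N(0,1)$ entries.

Write $AA^\top/T_1=I+\vartheta ww^\top+G$. Let $(\mu,v)$ be its top eigenpair and put $m=\mathbb E\mu$. By (G3), $\|G\|\lesssim\sqrt{N/T}$ in every fixed $L^p$, so $m\lesssim1$. Since $\|\nabla_A\mu\|_{\rm F}^2=4\mu/T_1$ and the law of $\mu$ does not depend on $w$, (G2) gives ${\rm Var}\,\mu\lesssim1/T$.

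In Lemma 3 we now have $\mathbb E\|\zeta\|^2=(1+\vartheta)(n-1)/T_1$. The event $\|G\|>\vartheta$ contributes at most $\mathbb E\|G\|^4/\vartheta^2\lesssim\kappa^2\rho_2N/T$ to this mean. Hence
$$m-1-\vartheta\gtrsim\frac N{\vartheta T}=\kappa\lambda^2\rho_2.$$
By (8), the two constants
$$a:=\frac{\delta\lambda}{2\kappa\pi(m-1-\vartheta)},\qquad\beta:=\frac{\delta\lambda}{2\kappa\pi(2+\vartheta)}$$
are $O(1)$, uniformly in $\kappa$. Define
$$Y=\begin{pmatrix}0&w^\top\big[\beta(AH+U)+\sigma a(mU-AH)\big]\\A&AH+U\end{pmatrix},\qquad F=\begin{pmatrix}0&H\\H^\top&H^\top H-I\end{pmatrix}.$$

Call $H$ good if $\|H\|\le3$ and the images of $F$, $PF$ and $PFP$ under $\mathcal T_B$ have Frobenius norm at most $\kappa^{-1/2}$. We have $\mathbb EF=0$, and (G2) gives ${\rm Var}\langle D,F\rangle\lesssim\|D\|_{\rm F}^2/T$ for every fixed $D$. By Lemma 1, $H$ is good with probability $1-O(\kappa+1/T)$.

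Under $\mathbb Q_\sigma$, let $X=\sqrt\kappa\,YB^\top+Z$. Given the preceding variables, $Z$ has independent centered Gaussian rows with
$${\rm Cov}(Z_1)=I-\kappa\bar d\,BPB^\top,\qquad{\rm Cov}(Z_j)=I-\kappa B(I+P)B^\top-\kappa\mathcal T_B(F)\quad(j\ge2),$$
where $\bar d=\beta^2(2+\vartheta)+a^2(1+\vartheta+m^2)$. Omit the last term if $H$ is bad. For small $\kappa$, these matrices dominate $I/2$.

**Verification of (A).** Given $(w,H)$, the matrix $Y$ is centered Gaussian. For $j,k\ge2$, its rows satisfy
$$\begin{aligned}{\rm Cov}(Y_j,Y_k)&=\mathbf 1\{j=k\}(I+P+F)+\vartheta w_jw_k(I+F),\\{\rm Cov}(Y_1,Y_j)&=w_j\big[c_\sigma P+(\beta-\sigma a)(1+\vartheta)PF\big],\\{\rm Cov}(Y_1)&=d_\sigma P+(\beta-\sigma a)^2(1+\vartheta)PFP.\end{aligned}$$
Here
$$c_\sigma=\beta(2+\vartheta)+\sigma a(m-1-\vartheta),\qquad d_\sigma=\bar d+2\sigma a\beta(m-1-\vartheta).$$
The choice of $a$ and $\beta$ gives $\kappa\pi c_\sigma=l_1\lambda$ and $\kappa|d_\sigma-\bar d|\lesssim\delta^2$. Subtracting $ll^\top\otimes\Gamma$ from the covariance of $X$, for good $H$, leaves
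$$\begin{aligned}\Sigma^\circ_{jk}&=\mathbf 1\{j=k\}\big[I+\kappa BFB^\top-\kappa\mathcal T_B(F)\big]+\lambda^2w_jw_kBFB^\top,\\\Sigma^\circ_{1j}&=\kappa w_jB\big[c_\sigma(P-\pi I)+(\beta-\sigma a)(1+\vartheta)PF\big]B^\top,\\\Sigma^\circ_{11}&=I+\kappa(\beta-\sigma a)^2(1+\vartheta)BPFPB^\top+\big[\kappa(d_\sigma-\bar d)BPB^\top-l_1^2\Gamma\big].\end{aligned}$$
The last bracket has Frobenius norm $O(\delta^2\sqrt T)$. By (8),
$$\delta^2\sqrt T\le\kappa^4\lambda^2\rho_2\sqrt{T/N}=\kappa^4\sqrt{\rho_2}.$$
Together with (10), $\lambda^2\le\kappa$ and the goodness of $H$, this gives $\|\Sigma^\circ-I\|+d(\Sigma^\circ)\lesssim\sqrt\kappa$.

**Verification of (B).** The conditional density of $w$ given $A$ depends only on $w^\top AA^\top w$. So with $w'=(2vv^\top-I)w$, the pair $(A,w')$ has the same law as $(A,w)$.

Let $q=A^\top v/\sqrt{\mu T_1}$, which is a unit vector. Put $h=\sqrt{T_1}H^\top q$ and $k=U^\top v$. Given $(A,w)$, these are independent standard Gaussian vectors, and they are independent of $(I-qq^\top)H$ and $(I-vv^\top)U$. Define $(h',k')$ by the orthogonal transformation
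$$\sqrt\mu\,h'+k'=\sqrt\mu\,h+k,\qquad h'-\sqrt\mu\,k'=-(h-\sqrt\mu\,k).$$
Set $H'=H+q(h'-h)^\top/\sqrt{T_1}$ and $U'=U+v(k'-k)^\top$. Then $(A,w',H',U')$ has the same law as $(A,w,H,U)$. Use the unprimed variables under $\mathbb Q_+$ and the primed variables under $\mathbb Q_-$.

Since $Aq=\sqrt{\mu T_1}\,v$, we have $AH'+U'=AH+U$. Thus rows $2,\dots,N$ of $Y$ coincide under the coupling.

In the first row, the parts of the $a$-term coming from $(I-vv^\top)w$ coincide, because that vector and $\sigma$ both change sign. Using $h+h'=\sqrt\mu(k+k')$, the two first rows differ by
$$\beta(w-w')^\top(AH+U)+a(w^\top v)(m-\mu)(k+k')^\top.\tag{11}$$
The second term has expected norm $O(1)$, since ${\rm Var}\,\mu\lesssim1/T$. Given $(A,w)$, the first has mean square at most $\beta^2T(1+\mu)\|w-w'\|^2$. By Lemma 3, its expected norm is $O(\beta\sqrt N/\vartheta)=O(\delta\sqrt N/\lambda)=O(1)$.

It remains to compare the covariances of $Z_2,\dots,Z_N$. The nonzero blocks of $F-F'$ are $q(h-h')^\top/\sqrt{T_1}$, its transpose, and $(hh^\top-h'h'^\top)/T_1$. Given $(A,w)$, the vector $h-h'$ is centered with covariance at most $4I$, and $h,h'$ are each standard Gaussian. Also $\mathbb Eqq^\top=I/T_1$ by rotation invariance. Hence $\mathbb E\langle D,F-F'\rangle^2\lesssim\|D\|_{\rm F}^2/T^2$ for every fixed $D$. By Lemma 1,
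$$\sqrt N\,\mathbb E\|\mathcal T_B(F-F')\|_{\rm F}\lesssim\sqrt{N/T}\lesssim1.\tag{12}$$

In the conditional law of $X$, the mean difference (11) is scaled by $\sqrt\kappa$ and the covariance difference (12) by $\kappa$. Convexity of TV and (G1) give (B). ∎

## D Proofs in Section 3

### D.1 Proof of Theorem 3

Rescale the Kronecker factors so that both have eigenvalues in $[1/K,K]$. Since $\mathbb EW=\mathsf{Tr}(\Sigma_{\rm T}Q)\Sigma_{\rm C}=0$, we may keep the conditioning, notation and conventions of Section C.1. Put
$$\Pi=\hat u\hat u^\top,\qquad\omega=(1+\lambda)\sqrt T\asymp\theta\rho_1,\qquad\varepsilon=\sqrt N\omega/\theta.$$
Under (2), both $\varepsilon$ and $\omega^2/(\theta\sqrt T)\asymp(1+1/\lambda)^2/\sqrt T$ are as small as we wish. Moreover $\lambda\varepsilon\asymp(1+1/\lambda)\sqrt{N/T}\lesssim1$.

**A good set.** Let $\mathcal G$ be the set of $E$ for which
$$\|E\|<C\sqrt T,\qquad\|W\|+\|EQf\|+\|Ef\|<C\sqrt{NT}.$$
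For large $C$, it has probability at least $1-\eta/4$. The same bounds hold on $\mathcal G^+$ with a larger constant.

By (4), the top eigenvalue is simple on $\mathcal G^+$, the $N-1$ nonzero eigenvalues of $R$ are of order $1/\theta$, and
$$\|X\|\lesssim\omega,\qquad\|(I-\Pi)u\|\lesssim\varepsilon,\qquad\|(I-\Pi)X\|\lesssim\sqrt T(1+\lambda\varepsilon)\lesssim\sqrt T.\tag{13}$$
In particular, $\|RX\|\lesssim\sqrt T/\theta$ and $\|X^\top RX\|\lesssim T/\theta$. For $A\in\{Q,I\}$, define
$$D_A=(I+QX^\top RX)A,\qquad g_A=\mathsf{Tr}(\Sigma_{\rm T}D_A).$$
The matrix $X^\top RX$ has rank at most $N$, and $N/\theta\lesssim\varepsilon$. Hence
$$\|D_A\|_{\rm F}\lesssim\sqrt T,\qquad g_I\asymp T,\qquad|g_Q|\lesssim NT/\theta.\tag{14}$$

**Derivatives.** With $\Delta=VQX^\top+XQV^\top$, first-order perturbation theory gives
$$\dot\mu_1=2\langle V,\Pi XQ\rangle,\qquad\dot\Pi=R\Delta\Pi+\Pi\Delta R,\qquad\dot R=R(\Delta-\dot\mu_1I)R-R^2\Delta\Pi-\Pi\Delta R^2.$$
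Every term below has the form $M_1VM_2$, $M_1V^\top M_2$ or $\langle V,M_1\rangle M_2$. In each case its root mean square Frobenius norm is $O(\|M_1\|_{\rm F}\|M_2\|_{\rm F})$.

By separability, the first form contributes $\mathsf{Tr}(\Sigma_{\rm C}M_1)\mathsf{Tr}(\Sigma_{\rm T}M_2)$ to the divergence. The other two contribute $\langle\Sigma_{\rm C}M_1\Sigma_{\rm T},M_2\rangle$. Define the *size* of a term as the product of the nuclear norms of $M_1,M_2$ for the first form, and of their Frobenius norms otherwise. Up to a constant, the size bounds both the root mean square norm and the contribution to the divergence.

**First identity.** Fix a unit vector $a\perp u$ and take $\Phi=au^\top\Pi XA$. Then $\|\Phi\|_{\rm F}\lesssim\omega$, and
$$\dot\Phi=au^\top\big[\Pi VD_A+RVQX^\top\Pi XA+RXQV^\top\Pi XA+\Pi XQV^\top RXA\big].$$
The first term has root mean square norm $O(\sqrt T)$ and divergence $(a^\top\Sigma_{\rm C}\Pi u)g_A$. By (13), the other three have sizes $O(\omega^2/\theta)$, $O(\omega\sqrt T/\theta)$ and $O(\omega\sqrt{NT}/\theta)$. All are $O(\omega)$.

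Apply Lemma 4, use $a^\top E=a^\top X$, and divide by $\hat u^\top u$. This gives
$$a^\top XAX^\top\hat u=(a^\top\Sigma_{\rm C}\hat u)\,g_A+O_p(\omega).\tag{15}$$
Here and below, $O_p(x)$ denotes a term bounded by a constant multiple of $x$ on $\mathcal G$, outside an event of probability $\eta/20$.

**Second identity.** Take $\Phi=RXA$. Then $\|\Phi\|_{\rm F}\lesssim\sqrt{NT}/\theta$, and
$$\begin{aligned}\dot\Phi={}&RVD_A+RXQV^\top RXA-2\langle V,\Pi XQ\rangle R^2XA-R^2VQX^\top\Pi XA\\&-R^2XQV^\top\Pi XA-\Pi VQX^\top R^2XA-\Pi XQV^\top R^2XA.\end{aligned}$$
The first term has root mean square norm $O(\sqrt{NT}/\theta)$ and divergence $\mathsf{Tr}(\Sigma_{\rm C}R)g_A$. The sizes of the other six, multiplied by $\theta^2$, are bounded in order by
$$NT,\quad\omega\sqrt{NT},\quad N\omega^2,\quad\omega\sqrt{NT},\quad NT,\quad\omega\sqrt{NT}.$$
Each size is therefore $O(N\omega^2/\theta^2)=O(N\sqrt T/\theta)$.

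Next, $\mathsf{Tr}(RXAX^\top)=\langle E,\Phi\rangle+\lambda u^\top RXAf$. The last term is $O(\sqrt{NT}/\theta)$, as follows.

- If $\lambda\ge1$, it is at most $\lambda\|(I-\Pi)u\|\|RX\|\|f\|\lesssim\lambda\varepsilon T/\theta\lesssim\sqrt{NT}/\theta$.
- If $\lambda\le1$, it is at most $\lambda\|Ru\|\|XAf\|\lesssim(\varepsilon/\theta)(\lambda^2T+\lambda\sqrt{NT})\lesssim\varepsilon\lesssim\sqrt{NT}/\theta$.

Since $\mathsf{Tr}(\Sigma_{\rm C}R)\asymp N/\theta$, Lemma 4 yields
$$\frac{\mathsf{Tr}(RXAX^\top)}{\mathsf{Tr}(\Sigma_{\rm C}R)}=g_A+O_p(\sqrt T).\tag{16}$$

**Proof of part (i).** By (14) and (16),
$$|\hat c|=O_p\big(N/\theta+T^{-1/2}\big),\qquad g_Q-\hat c\,g_I=O_p(\sqrt T).$$
Let $y=X(Q-\hat cI)X^\top\hat u=\mu_1\hat u-\hat cXX^\top\hat u$. Combining (15) for $A=Q$ and $A=I$ gives $a^\top y=O_p(\omega)$.

On the same event,
$$|\hat c|\,\|X\|^2\lesssim\theta\Big(\varepsilon^2+\frac{\omega^2}{\theta\sqrt T}\Big),$$
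which is a small multiple of $\theta$. Hence $\|y\|\asymp\theta$. By (13), we also have $\|(I-\Pi)y\|\lesssim|\hat c|\sqrt T\omega\lesssim\sqrt N\omega$.

Together with (5), these bounds give $|a^\top\tilde u|\lesssim\rho_1$ and $\|\tilde u\tilde u^\top-uu^\top\|\lesssim\sqrt N\rho_1$. Identity (7), with $\tilde u$ in place of $\hat u$, proves (i).

**Proof of part (ii).** Take $a=e_1$ and $A=Q$ in (15):
$$\mu_1\hat u_1=(e_1^\top\Sigma_{\rm C}\hat u)\,g_Q+O_p(\omega).$$
By (5), $|e_1^\top\Sigma_{\rm C}\hat u|\gtrsim1$. Since $\mathsf{Tr}(\Sigma_{\rm T}Q)=0$,
$$g_Q=\mathsf{Tr}(\Sigma_{\rm T}QX^\top RXQ)\gtrsim\|(I-\Pi)XQ\|_{\rm F}^2/\theta.$$
Both $\Pi E$ and $(I-\Pi)lf^\top$ have rank at most one and norm $O(\sqrt T)$. Therefore $\|(I-\Pi)XQ\|_{\rm F}\ge\|EQ\|_{\rm F}-O(\sqrt T)$.

Assumption 1 and Cauchy–Schwarz give $\|Q\|_{\rm F}^2\gtrsim T$. Thus $\|EQ\|_{\rm F}^2$ has mean of order $NT$ and variance $O(NT)$. For $N\ge C_0$, it follows that $g_Q\gtrsim NT/\theta$ with the required probability. Dividing by $\mu_1\asymp\theta$ proves (ii). ∎

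### D.2 Proof of Corollary 1

Assumption 2 implies $\mathbb E[EQE^\top]=0$, and in the separable case this means $\mathsf{Tr}(\Sigma_{\rm T}Q)=0$. The upper bounds then follow from Theorems 1 and 3 with $|u_1|\le N^{-1/2}$. Projection onto the ball of radius $N^{-1/2}$ does not increase the error, and it caps the error at $2N^{-1/2}$.

For the lower bounds, note that $\|u_1u\|=|u_1|$. Suppose that an estimator $\hat p$ has error below $c\rho_*/2$ with probability at least $3/4$ throughout $\mathcal P$. Then the test $\mathbf 1\{\|\hat p\|\ge c\rho_*/2\}$ has total error at most $1/2$, contradicting Theorem 2. The same argument gives $\mathcal R(\mathcal P_{\rm sep})\gtrsim\rho_1$, because the parametric construction in Section C.2 uses $\Sigma=I$. ∎
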